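# A Coupling Proof of the Greedy Bound for Diversified Batch Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Song and Cho (2024) showed that an $\alpha$-approximate greedy algorithm achieves the ratio $\alpha\hat\gamma/2$ for a monotone function of submodularity ratio $\hat\gamma$ plus a sum of metric distances. Their proof follows Borodin et al. (2012). It separates three cases and, in the principal one, combines four relations with specially chosen rational multipliers. We prove the full theorem by taking the expectation of one triangle inequality. The argument needs no auxiliary dispersion inequality and treats all batch sizes and greedy steps alike. We also give short proofs of the other two theorems of their paper.

## 1. Introduction

When evaluations are expensive, a batch of candidates should be both promising and varied. A common objective is therefore $s(B)+\lambda\operatorname{div}(B)$, where $s$ scores the batch $B$ and $\operatorname{div}$ adds up its pairwise distances. Borodin et al. (2012) showed that a greedy algorithm reaches half of the optimum when $s$ is monotone and submodular. Lee et al. (2024) extended this guarantee to scores that are only nearly submodular and to greedy steps that are only approximately optimal. Of their three theorems, this one has the longest proof, and we take it as the main theorem.

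The difficulty is that the current batch $B$ may overlap the optimal batch $O$. Only the points of $W=O\setminus B$ can still be added, so the distances between $B$ and $W$ must pay for all the distances inside $O$. The existing proof bounds the parts of $\operatorname{div}(O)$ separately and then finds a linear combination of the bounds that fits. That combination divides by $|W|-1$ and by $|O|-1$, which forces two exceptional cases.

We instead connect a random pair of points of $O$ using two edges of $B\times W$, each uniformly distributed. The factor $2$ in the theorem counts these edges. This note provides:

- a self-contained proof of the main theorem, consisting of this coupling and a telescoping sum;
- a proof of the convergence theorem of Lee et al. by an invariant ball, with no comparison of two trajectories.

Their remaining theorem follows from a standard argument, which we include for completeness.

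## 2. Preliminaries

### 2.1. Set Functions and Dispersion

Let $(\mathcal X,d)$ be a finite metric space and let $1\le n\le|\mathcal X|$. The marginal gain of a set function $g$ is $\Delta_g(x\mid B)=g(B\cup\{x\})-g(B)$. Put

$$d(x,B)=\sum_{b\in B}d(x,b),\qquad \operatorname{div}(B)=\frac12\sum_{x\in B}d(x,B).$$

Then $\Delta_{\operatorname{div}}(x\mid B)=d(x,B)$ for $x\notin B$. For an $n$-subset $O$, let $\delta(O)$ be the mean distance between distinct points of $O$, with $\delta(O)=0$ if $n=1$. Thus $\operatorname{div}(O)=\binom n2\delta(O)$.

**Definition 2.1** (Submodularity ratio; Das and Kempe, 2018). For a monotone set function $s$ and $T\subseteq\mathcal X$, the ratio $\gamma_{T,n}(s)$ is the largest $\gamma\in[0,1]$ such that

$$\sum_{x\in S}\Delta_s(x\mid B)\ge\gamma\,\bigl(s(B\cup S)-s(B)\bigr)$$

for all $B\subseteq T$ and all $S\subseteq\mathcal X\setminus B$ with $|S|\le n$.

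Enlarging $T$ cannot increase this ratio.

### 2.2. Approximated Greedy Algorithm

**Definition 2.2** ($\alpha$-greedy run). Let $0<\alpha\le1$. An *$\alpha$-greedy run on $g$* starts from $B_0=\emptyset$ and sets $B_{i+1}=B_i\cup\{x_i\}$ for $0\le i<n$, where

$$\Delta_g(x_i\mid B_i)\ge\alpha\max_{x\notin B_i}\Delta_g(x\mid B_i).$$

If $g=s/2+\lambda\operatorname{div}$ with $s$ monotone and $\lambda>0$, then every new point has positive gain after the first step. So no point is repeated, and $|B_i|=i$. We use this equality only in a term multiplied by $\lambda$.

## 3. Methods

### 3.1. Bounds for Approximated Greedy Algorithm

The following statement contains Theorem 3.10 of Lee et al. (2024).

**Theorem 3.1.** *Let $s$ be non-negative and monotone, and let $\lambda\ge0$. Let $B_n$ be the output of an $\alpha$-greedy run on $s/2+\lambda\operatorname{div}$, and put $\gamma=\gamma_{B_n,n}(s)$. For every $n$-subset $O$,*

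$$s(B_n)+\lambda\operatorname{div}(B_n)\ \ge\ \frac{\alpha\gamma}{2}\,s(O)+\frac{\alpha}{2}\,\lambda\operatorname{div}(O).\tag{1}$$

*In particular, $B_n$ is an $(\alpha\hat\gamma/2)$-approximation to an optimal $n$-subset $B_n^*$ of $s+\lambda\operatorname{div}$, where $\hat\gamma=\gamma_{B_n\cup B_n^*,n}(s)$.*

The slightly sharper form (1) is implicit in the original calculation. The triangle inequality enters only through the next lemma.

**Lemma 3.2.** *Let $|B|<|O|=n$, and let $w$ be uniform on $O\setminus B$. Then*

$$\mathbb E\,d(w,B)\ge\frac{|B|}{2}\,\delta(O).$$

This inequality is due to Borodin et al. (2012) for $|O\setminus B|>1$, and Zadicario and Milo (2026) prove the remaining case separately. Our contribution is its proof.

Without the diversity term, one obtains Theorem 3.9 of Lee et al.

**Theorem 3.3.** *Let $s$ be non-negative and monotone. Let $B_n$ be the output of an $\alpha$-greedy run on $s$, and put $\gamma=\gamma_{B_n,n}(s)$. Then $s(B_n)\ge(1-e^{-\alpha\gamma})\,s(O)$ for every $n$-subset $O$.*

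Appendix A.1 proves Lemma 3.2 and Theorem 3.1, and Appendix A.2 proves Theorem 3.3.

### 3.2. Convergence of the Update Rules

Lee et al. train their policy with steps

$$P(u,v)=u+\eta\,\nabla_1F(u,v),$$

where $F:\mathcal U\times\mathcal U\to\mathbb R$. The behavior parameter $v$ is reset to $u$ every $N_t$ steps. They leave the domain implicit. We take $\mathcal U$ to be a Euclidean space, or an open convex subset of one that the steps do not leave. Their Theorem 3.5, with its conditions written out, is as follows.

**Theorem 3.4.** *Let $F$ be smooth. Suppose that everywhere the eigenvalues of $\nabla_1^2F$ lie in $[L,M]$ with $M<0$, and that $\|\nabla_2\nabla_1F\|_2\le M'<-M$. Suppose that $u^*$ maximizes $F(\cdot,u^*)$. Then for every $N_t\ge1$ and $0<\eta\le1/|L|$, the iteration $u\leftarrow P(\cdot,u)^{N_t}(u)$ converges to $u^*$.*

The choice $N_t=1$ gives their first update rule. The proof is in Appendix A.3.

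## 4. Related Works

**Greedy algorithms for dispersion.** Ravi et al. (1994) proved a ratio of $1/4$ for greedy dispersion. Averaging triangle inequalities through an intermediate point, as we do, goes back to their work. Birnbaum and Goldman (2006) obtained $1/2$ using factor-revealing linear programs.

**Max-sum diversification.** The closest earlier proof is that of Borodin et al. (2012). We retain their auxiliary objective $s/2+\lambda\operatorname{div}$, their averaging over $O\setminus B_i$, and their telescoping sum. Their linear combination reappears in Abbasi Zadeh and Ghadiri (2015) for semi-metrics and in Lee et al. (2024). Zadicario and Milo (2026) also follow their proof for $|O\setminus B|>1$. We know of no earlier coupling proof, although the law of the point $t$ below is the usual residual distribution in a maximal coupling.

**Near-submodular maximization.** The proof of Theorem 3.3 is that of Nemhauser et al. (1978), with the approximate steps of Goundan and Schulz (2007) and the ratio of Das and Kempe (2018). We claim no novelty for it.

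**Updates with a frozen argument.** Results akin to Theorem 3.4 appear in performative prediction (Perdomo et al., 2020; Mendler-Dünner et al., 2020). Our proof uses the same two derivative bounds as Lee et al. and shortens the deduction from them.

## 5. Conclusion

The diversified greedy bound holds because a random pair of optimal points can be connected using two uniform edges between the chosen points and the optimal points still available. Given this fact, the parameters $\alpha$ and $\gamma$ each enter through one use of their definitions.

## References

- Abbasi Zadeh, S. and Ghadiri, M. Max-sum diversification, monotone submodular functions and semi-metric spaces. arXiv:1511.02402, 2015.
- Birnbaum, B. E. and Goldman, K. J. An improved analysis for a greedy remote-clique algorithm using factor-revealing LPs. *APPROX-RANDOM*, 2006.
- Borodin, A., Lee, H. C., and Ye, Y. Max-sum diversification, monotone submodular functions and dynamic updates. *PODS*, 2012. Extended version with A. Jain, arXiv:1203.6397.
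- Das, A. and Kempe, D. Approximate submodularity and its applications: Subset selection, sparse approximation and dictionary selection. *JMLR*, 19(3), 2018.
- Goundan, P. R. and Schulz, A. S. Revisiting the greedy approach to submodular set function maximization. Preprint, 2007.
- Lee, D., Song, H. O., and Cho, K. Training greedy policy for proposal batch selection in expensive multi-objective combinatorial optimization. *ICML*, 2024. arXiv:2406.14876.
- Mendler-Dünner, C., Perdomo, J. C., Zrnic, T., and Hardt, M. Stochastic optimization for performative prediction. arXiv:2006.06887, 2020.
- Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14, 1978.
- Perdomo, J. C., Zrnic, T., Mendler-Dünner, C., and Hardt, M. Performative prediction. arXiv:2002.06673, 2020.
- Ravi, S. S., Rosenkrantz, D. J., and Tayi, G. K. Heuristic and special case algorithms for dispersion problems. *Operations Research*, 42, 1994.
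- Zadicario, R. and Milo, T. Fast and private max-sum diversification. arXiv:2607.17196, 2026.

## A. Mathematical Details

### A.1. Proof of Lemma 3.2 and Theorem 3.1

*Proof of Lemma 3.2.* We may assume $B\ne\emptyset$. Put $W=O\setminus B$. Draw independently a uniform ordered pair $(x,y)$ of distinct points of $O$, a uniform point $w\in W$, and a point $t\in B$ with

$$\Pr(t=b)=\frac{n/|B|-\mathbf 1_O(b)}{|W|}.$$

These numbers are non-negative and sum to $(n-|O\cap B|)/|W|=1$.

Let $p:O\to B$ fix $O\cap B$ and send all of $W$ to $t$. Let $q:O\to W$ fix $W$ and send all of $O\cap B$ to $w$. Then

$$d(x,y)\le d\bigl(p(x),q(y)\bigr)+d\bigl(p(y),q(x)\bigr).\tag{2}$$

Indeed, this is the triangle inequality through $w$ if $x,y\in B$, and through $t$ if $x,y\in W$. Otherwise $d(x,y)$ is itself a term on the right.

The point $p(x)$ is uniform on $B$, because

$$\Pr\bigl(p(x)=b\bigr)=\frac{\mathbf 1_O(b)}{n}+\frac{|W|}{n}\Pr(t=b)=\frac1{|B|}.$$

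Relabeling $W$ by any permutation preserves the law of $(x,y,w,t)$, leaves $p(x)$ unchanged, and applies that permutation to $q(y)$. Hence $(p(x),q(y))$ is uniform on $B\times W$, and likewise $(p(y),q(x))$. Taking expectations in (2) gives $\delta(O)\le2\,\mathbb E\,d(w,B)/|B|$. $\square$

*Proof of Theorem 3.1.* Put $g=s/2+\lambda\operatorname{div}$. Fix $0\le i<n$, and let $w$ be uniform on $O\setminus B_i$. Since $s$ is monotone and $|O\setminus B_i|\le n$, Definition 2.1 gives

$$\mathbb E\,\Delta_s(w\mid B_i)\ \ge\ \frac1n\sum_{x\in O\setminus B_i}\Delta_s(x\mid B_i)\ \ge\ \frac\gamma n\bigl(s(O)-s(B_i)\bigr).\tag{3}$$

By Definition 2.2, (3), Lemma 3.2 and $s(B_i)\le s(B_n)$,

$$g(B_{i+1})-g(B_i)\ \ge\ \alpha\,\mathbb E\,\Delta_g(w\mid B_i)\ \ge\ \frac{\alpha\gamma}{2n}\bigl(s(O)-s(B_n)\bigr)+\frac{\alpha\lambda}{2}\,i\,\delta(O).$$

Sum over $i$, using $g(\emptyset)\ge0$ and $\sum_{i<n}i\,\delta(O)=\operatorname{div}(O)$:

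$$\frac12s(B_n)+\lambda\operatorname{div}(B_n)\ \ge\ \frac{\alpha\gamma}{2}\bigl(s(O)-s(B_n)\bigr)+\frac{\alpha\lambda}{2}\operatorname{div}(O).$$

Adding $\frac12s(B_n)\ge\frac{\alpha\gamma}2s(B_n)$ yields (1). The final assertion follows by taking $O=B_n^*$, since $\hat\gamma\le\gamma\le1$. $\square$

### A.2. Proof of Theorem 3.3

Inequality (3) also holds for a run on $s$. With Definition 2.2, it gives

$$s(O)-s(B_{i+1})\le\Bigl(1-\frac{\alpha\gamma}{n}\Bigr)\bigl(s(O)-s(B_i)\bigr).$$

Iterating and using $s(\emptyset)\ge0$, we get $s(O)-s(B_n)\le(1-\alpha\gamma/n)^n s(O)\le e^{-\alpha\gamma}s(O)$. $\square$

### A.3. Proof of Theorem 3.4

Since $\eta\le1/|L|$, the partial derivatives $I+\eta\nabla_1^2F$ and $\eta\nabla_2\nabla_1F$ of $P$ have norms at most $1+\eta M$ and $\eta M'$. These bounds sum to $\beta=1+\eta(M+M')<1$. Maximality of $u^*$ gives $P(u^*,u^*)=u^*$. The mean value inequality on the segment from $(u^*,u^*)$ to $(u,v)$ therefore yields

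$$\|P(u,v)-u^*\|\le\beta\max\bigl\{\|u-u^*\|,\ \|v-u^*\|\bigr\}.$$

With $r=\|v-u^*\|$, the map $P(\cdot,v)$ thus sends the closed ball of radius $r$ about $u^*$ in $\mathcal U$ into the concentric ball of radius $\beta r$. So does its $N_t$-th power. Each update therefore multiplies the distance to $u^*$ by at most $\beta$. $\square$

### A.4. Connection to Prior Proofs

Write $i=|B|$, $W=O\setminus B$ and $V=B\setminus O$. The earlier proof of Lemma 3.2 applies an inequality of Ravi et al. to three pairs of sets and adds a decomposition of $\operatorname{div}(O)$. It weights these four relations by

$$\frac1{|W|-1},\qquad\frac{|W|-|V|}{n(|W|-1)},\qquad\frac{i}{n(n-1)},\qquad\frac{i|W|}{n(n-1)},$$

collects coefficients, and checks the sign of a remainder. The table compares the two complete proofs of the main theorem.

| Ingredient | Lee et al. (2024), after Borodin et al. (2012) | Appendix A.1 |
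|---|---|---|
| Supporting lemmas | Three | One |
| Inequality of Ravi et al. | Applied three times | Not needed |
| Metric estimate | Weighted combination of four relations | Expectation of (2) |
| $n=1$, or one optimal point left | Two separate arguments | Covered by the general argument |
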